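# A short proof of monotonic improvement for functional mirror ascent in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2022) showed that gradient ascent on the surrogate functions of their FMA-PG framework improves the policy, whatever the parameterization. Most of the work in this guarantee goes into showing that a surrogate lies below the return. We prove the guarantee from first principles, obtaining the lower bound by applying Jensen's inequality to the Bellman equations. For the softmax representation, this recovers the full range of step-sizes $\eta\le 1-\gamma$ without likelihood ratios of trajectories or gradient computations. The same lemma gives $\eta\le(1-\gamma)/4$ for the direct representation. This replaces the step-size originally stated for that representation, which we show can fail for small discount factors.

## 1 INTRODUCTION

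Many policy gradient (PG) methods build a surrogate function around the current policy and optimize it for several steps before collecting new data. Vaswani et al. (2022) derive such surrogates from functional mirror ascent (FMA-PG). Their main result, Theorem 1, says that each iteration improves the return as long as the surrogate is smooth and the functional step-size $\eta$ makes it a lower bound.

The step from the lower bound to improvement is short. The lower bound itself takes more work, and Vaswani et al. use a different argument for each representation. For the softmax representation, they extend a trajectory computation of Ghosh et al. (2020). For the direct representation, they invoke a smoothness theorem of Agarwal et al. (2021). We show that *one inequality, proved from a single transition, replaces both arguments*. Our theorem and propositions are numbered as in Vaswani et al. The contributions are as follows.

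**A short proof of policy improvement**: Section 4 gives the improvement theorem in full generality, together with a concave version of the performance difference identity (Lemma 1). The lemma follows from two uses of Jensen's inequality and a telescoping sum.

**One argument for both representations**: In Section 5, taking the concave function to be the logarithm gives the softmax guarantee at once. Replacing the logarithm by a tangent line near zero gives a guarantee for the direct representation.

**A corrected step-size**: A five-state example shows that the constant in Proposition 2 of Vaswani et al. is not valid for all discount factors. It also shows that our replacement has the optimal order as $\gamma\to1$. Their Theorem 1 and their softmax guarantee are unaffected.

## 2 PROBLEM FORMULATION

Fix a Markov decision process (MDP) with action set $\mathscr A$, rewards $r(s,a)$, initial distribution $d_0$ and discount factor $\gamma\in[0,1)$. Set $H=1/(1-\gamma)$. The spaces need not be finite, and all functions are taken to be measurable. For a function $F$ of the state, $PF(s,a)$ is the expected value of $F$ at the next state. The value functions of a policy $\pi$ satisfy the Bellman equations

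$$V^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\,Q^\pi(s,a),\qquad Q^\pi=r+\gamma PV^\pi, \tag{1}$$

and its return is $J(\pi)=\mathbb E_{s\sim d_0}V^\pi(s)$.

We denote the current policy by $\pi_t$, and write $V$, $Q$ and $A=Q-V$, without superscripts, for its value, action-value and advantage functions. Integration against its unnormalized occupancy measure is written

$$\mu_t[f]=\mathbb E_{\pi_t}\sum_{h\ge0}\gamma^h f(s_h,a_h),\qquad s_0\sim d_0,$$

and $d^{\pi_t}$ is the state marginal of $\mu_t$. For a bounded function $F$ of the state, the series $\sum_h\big(\gamma^hF(s_h)-\gamma^{h+1}F(s_{h+1})\big)$ telescopes to $F(s_0)$. Hence

$$\mathbb E_{d_0}F=\mu_t[F-\gamma PF]. \tag{2}$$

For a second policy $\pi$, we write $\rho(s,a)=\pi(a|s)/\pi_t(a|s)$ for its density with respect to $\pi_t$.

## 3 FUNCTIONAL MIRROR ASCENT FOR POLICY GRADIENT

We recall the construction of Vaswani et al. (2022). Identify a policy with a *functional representation*, such as its action probabilities or its logits, that ranges over a convex set on which $J$ is differentiable. For a differentiable function $\psi$ on this set, let

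$$D_\psi(\pi,\pi')=\psi(\pi)-\psi(\pi')-\langle\nabla\psi(\pi'),\pi-\pi'\rangle .$$

A mirror map $\phi$ and a step-size $\eta>0$ determine the surrogate

$$\ell_t(\pi)=J(\pi_t)+\langle\nabla J(\pi_t),\pi-\pi_t\rangle-\frac1\eta D_\phi(\pi,\pi_t). \tag{3}$$

It satisfies $\ell_t(\pi_t)=J(\pi_t)$. When the divergence is infinite, the surrogate is $-\infty$, so lower bounds need only be checked where the divergence is finite.

A *parameterization* is any map $\theta\mapsto\pi(\theta)$ on $\mathbb R^d$. We write $\pi_t=\pi(\theta_t)$ and $\ell_t(\theta)=\ell_t(\pi(\theta))$. One iteration of FMA-PG, with $m$ inner steps of size $\alpha>0$, is

$$\omega_0=\theta_t,\qquad \omega_{k+1}=\omega_k+\alpha\nabla_\omega\ell_t(\omega_k),\qquad \theta_{t+1}=\omega_m. \tag{4}$$

## 4 THEORETICAL GUARANTEES

The results of this section are proved in Appendix A. The first two are the general guarantees of Vaswani et al.

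**Proposition 1** (Lower bounds and convexity). *For a fixed $\phi$, the inequality $\ell_t(\pi)\le J(\pi)$ holds for all pairs $\pi,\pi_t$ exactly when $J+\frac1\eta\phi$ is convex.*

**Theorem 1** (Monotonic policy improvement). *Suppose that $\ell_t(\theta)\le J(\pi(\theta))$ for all $\theta$, as is the case when $J+\frac1\eta\phi$ is convex. Suppose also that $\nabla_\theta\ell_t$ is $\beta$-Lipschitz in the Euclidean norm. Then iteration (4) satisfies $J(\pi_{t+1})\ge J(\pi_t)$ for every $\alpha\le1/\beta$ and every $m$.*

To apply the theorem to an MDP, one has to establish the lower bound for an explicit $\eta$. We do this with the following lemma.

**Lemma 1** (Concave performance difference). *Let the rewards lie in a compact subset of $(0,\infty)$, and let $\pi$ have a density $\rho$ with respect to $\pi_t$ at $d^{\pi_t}$-almost every state. Let $L:[0,\infty)\to[-\infty,\infty)$ be concave and finite on $(0,\infty)$, with $L(1)=0$ and $L(x)\le x-1$. Then, with $u=Q^\pi/Q$,*

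$$J(\pi)-J(\pi_t)\ \ge\ \mu_t\big[\,Q\,\big(L(\rho u)-L(u)\big)\big]. \tag{5}$$

Positivity of the rewards is easy to arrange, since adding a constant to them changes neither $J(\pi)-J(\pi_t)$ nor $A$. The ratio $u$ involves the unknown values of the new policy, but it cancels when $L=\log$.

**Connection to the performance difference identity**: For $L(x)=x-1$, the proof gives equality in (5). This is the identity of Kakade and Langford (2002), and (2) is the usual way to prove it. Our Jensen steps are instances of the generalized log-sum inequality for $f$-divergences (Csiszár, 1967). Bas-Serrano et al. (2021) use a related information-processing argument to compare occupancy measures. Here the argument is applied to value functions.

## 5 INSTANTIATING FMA-PG

We now assume that the rewards lie in $[0,1]$. Both mirror maps below are sums over states with weights $d^{\pi_t}(s)$, as in Vaswani et al. The policy gradient theorem (Sutton et al., 2000) identifies the linear term of (3). It equals $\mu_t[Q(\rho-1)]$ for action probabilities and $\mu_t[A(z-z_t)]$ for logits $z$. We use this only to write the surrogates explicitly. The lower bounds are proved in Appendix B.

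### 5.1 Direct Functional Representation

With action probabilities as the representation and the negative entropy as the mirror map, (3) becomes

$$\ell_t(\pi)=J(\pi_t)+\mu_t[Q(\rho-1)]-\frac1\eta\,\mu_t[\rho\log\rho]. \tag{6}$$

**Proposition 2** (Lower bound for the direct representation). *If $\eta\le(1-\gamma)/4$, the surrogate (6) satisfies $\ell_t\le J$.*

**Comparison to the original step-size**: Vaswani et al. state this bound for $\eta\le(1-\gamma)^3/(2\gamma|\mathscr A|)$. Our range contains theirs whenever $\gamma|\mathscr A|\ge2(1-\gamma)^2$, and in particular when $\gamma\ge0.4$ and $|\mathscr A|\ge2$. Their range cannot be recovered for all $\gamma$. Appendix C gives a two-action MDP in which the lower bound forces $\eta\le2(1-\gamma)/\sqrt\gamma$. At $\gamma=0.01$ this limit is $19.8$, whereas their formula allows $\eta=24$. The discrepancy arises because their proof uses the strong convexity constant of the unweighted negative entropy.

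**Connection to trust-region bounds**: Improvement bounds whose penalty is averaged over the states of the current policy also appear in Li et al. (2022) and Lascu et al. (2025). Proposition 2 obtains a bound of this kind from the same lemma as the softmax bound. By Appendix C, its step-size is optimal up to a factor $8/\sqrt\gamma$.

### 5.2 Softmax Functional Representation

Now let $\pi(a|s)\propto e^{z(s,a)}$, and take the log-sum-exp mirror map. Let $\kappa(s)$ be the log-sum-exp of $z(s,\cdot)$ minus that of $z_t(s,\cdot)$, so that $\log\rho=z-z_t-\kappa$. The Bregman divergence at state $s$ is

$$K(s):=\kappa(s)-\mathbb E_{a\sim\pi_t}[z-z_t]=-\mathbb E_{a\sim\pi_t}\log\rho=\mathrm{KL}\big(\pi_t(\cdot|s)\,\|\,\pi(\cdot|s)\big)\ge0 .$$

Since $\mathbb E_{a\sim\pi_t}A=0$, the term $\kappa$ does not affect the linear part, and (3) becomes

$$\ell_t(\pi)=J(\pi_t)+\mu_t[A\log\rho]-\frac1\eta\mu_t[K]=J(\pi_t)+\mu_t\Big[\Big(A+\frac1\eta\Big)\log\rho\Big]. \tag{7}$$

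**Proposition 3** (Lower bound for the softmax representation). *If $\eta\le1-\gamma$, the surrogate (7) satisfies $\ell_t\le J$.*

Together with Theorem 1, this gives the softmax improvement guarantee of Vaswani et al., with the same step-sizes, for any parameterization and any number of inner steps.

**Comparison to trajectory proofs**: The inequality that (5) yields for $L=\log$ is due to Ghosh et al. (2020, Section 3.4). It descends from expectation-maximization bounds for policy search (Dayan and Hinton, 1997; Toussaint and Storkey, 2006; Kober and Peters, 2009; Le Roux, 2016). Weighting by rewards and shifting the rewards are both ideas from that literature. Our contribution is the derivation.

The proof in Vaswani et al. changes measure on trajectory prefixes of every length and builds an auxiliary objective from them. It then differentiates that objective, rearranges the gradient into state-action form, and determines a constant of integration. One can avoid the differentiation by exchanging a double sum. That version still needs the change of measure, the product formula for its density, and a conditioning argument to recover $Q$. In Lemma 1, $Q$ is present from the start as the weight in Jensen's inequality, and none of these steps occurs.

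**Comparison to occupancy proofs**: Gurucharan et al. (2026, Lemma 1) reach the surrogate (7) by combining the performance difference identity, a logarithmic bound on occupancy ratios, and a KL bound between state distributions. In our notation, their step-size is $(1-\gamma)/\max|A|$. This is larger than $1-\gamma$ when the advantages are small. It can also be of order $(1-\gamma)^2$, so it does not give Proposition 3.

## 6 CONCLUSION

The improvement guarantee for FMA-PG, including its softmax step-size, follows from the Bellman equations, Jensen's inequality and one-variable calculus. The same argument supplies a valid step-size of optimal order for the direct representation. Like the original results, ours concern exact value functions. We have not determined the best constant in Proposition 2.

## Organization of the Appendix

- A: Proofs for Section 4
- B: Proofs for Section 5
- C: Limits on the step-size for the direct representation

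## A Proofs for Section 4

**Proof of Proposition 1.** As Vaswani et al. observe, (3) gives $J(\pi)-\ell_t(\pi)=D_{J+\phi/\eta}(\pi,\pi_t)$. A differentiable function is convex exactly when it lies above all its tangents. ∎

**Proof of Theorem 1.** This is the standard minorize-maximize argument. Let $g=\nabla\ell_t(\omega_k)$. For $0\le\tau\le\alpha$,

$$\frac{d}{d\tau}\ell_t(\omega_k+\tau g)=\langle\nabla\ell_t(\omega_k+\tau g),g\rangle\ge(1-\beta\tau)\|g\|^2\ge0 .$$

Thus no inner step decreases $\ell_t$, and $J(\pi_{t+1})\ge\ell_t(\theta_{t+1})\ge\ell_t(\theta_t)=J(\pi_t)$. ∎

**Proof of Lemma 1.** Set $F=V\,L(V^\pi/V)$. This function is bounded, because $V$ and $V^\pi$ take values in a compact subset of $(0,\infty)$. By (1),

$$\frac{V^\pi}{V}=\frac{\mathbb E_{a\sim\pi_t}[Q\cdot\rho u]}{\mathbb E_{a\sim\pi_t}[Q]},\qquad\qquad u=\frac{r\cdot1+\gamma P\big[V\cdot(V^\pi/V)\big]}{r+\gamma PV}.$$

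Both right-hand sides are weighted averages, with total weights $V$ and $Q$ respectively. Jensen's inequality and $L(1)=0$ therefore give

$$F\ge\mathbb E_{a\sim\pi_t}[Q\,L(\rho u)],\qquad\qquad Q\,L(u)\ge\gamma PF .$$

Finally, $L(x)\le x-1$ gives $F\le V^\pi-V$. By (2),

$$J(\pi)-J(\pi_t)\ \ge\ \mathbb E_{d_0}F\ =\ \mu_t[F-\gamma PF]\ \ge\ \mu_t\big[Q\,L(\rho u)-Q\,L(u)\big].\qquad∎$$

## B Proofs for Section 5

The two proofs are independent. In each we may assume that the divergence term is finite. In (6), this ensures that $\rho$ exists almost everywhere. In (7), it makes $\log\rho$ integrable under $\mu_t$, since its positive part is at most $\rho$. Adding a constant to the rewards leaves $J-\ell_t$ unchanged in both cases, because $A$ is unchanged and $\mu_t[\rho-1]=0$.

**Proof of Proposition 2.** Add $1$ to the rewards. Then $Q$ and $Q^\pi$ lie in $[H,2H]$, so $Q\le2Q^\pi\le4H$. Let $L$ equal $\log$ on $[\frac12,\infty)$, and continue it to $[0,\frac12]$ by its tangent at $\frac12$. Then $L'(x)=\min\{1/x,2\}$, and $L$ satisfies the hypotheses of Lemma 1.

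Fix $(s,a)$ and put $f(x)=Q\,(L(xu)-L(u))$. Then

$$f(1)=0,\qquad f'(x)=\min\{Q/x,\ 2Q^\pi\},\qquad f'(1)=Q .$$

Where $Q/x>2Q^\pi$, we have $f''(x)=0$. Where $Q/x<2Q^\pi$, we have $f''(x)=-Q/x^2\ge-4H/x$. Since $f'$ is continuous, $f(x)+4Hx\log x$ is convex on $[0,\infty)$. It therefore lies above its tangent at $1$:

$$f(x)\ge(Q+4H)(x-1)-4Hx\log x .$$

Set $x=\rho(s,a)$ and apply Lemma 1. Since $\mu_t[\rho-1]=0$,

$$J(\pi)-J(\pi_t)\ge\mu_t[Q(\rho-1)]-4H\,\mu_t[\rho\log\rho].$$

The claim follows from $\mu_t[\rho\log\rho]\ge0$ and $4H\le1/\eta$. ∎

**Proof of Proposition 3.** Add $c>0$ to the rewards, so that $V\le(1+c)H$. Lemma 1 with $L=\log$, together with $Q=A+V$, gives

$$J(\pi)-J(\pi_t)\ \ge\ \mu_t[Q\log\rho]\ =\ \mu_t[A\log\rho]-\mu_t[VK]\ \ge\ \mu_t[A\log\rho]-(1+c)H\,\mu_t[K].$$

Let $c\downarrow0$ and use $H\le1/\eta$. ∎

## C Limits on the step-size for the direct representation

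Let $\gamma>0$, and consider an MDP with actions $\pm1$ and five states. In the initial state the reward is $0$, and the action $a_0$ leads to one of two states that record it. There the agent chooses $a_1$ and receives $(1+a_0a_1)/2\in\{0,1\}$. It then enters one of two absorbing states, which pays that same reward forever.

Let $\pi_t$ be uniform. Let $\pi$ choose $a_0$ and $a_1$ independently, with means $x$ and $-y$, and act uniformly afterwards. Then

$$J(\pi)-J(\pi_t)=-\tfrac12\gamma Hxy .$$

The linear term of (6) vanishes. Indeed, $Q$ does not depend on the action in the initial or absorbing states, and the second step contributes

$$-\tfrac12\gamma Hy\;\mathbb E_{\pi_t}[(1+a_0a_1)a_1]=0 .$$

The divergence term is $\mu_t[\rho\log\rho]=k(x)+\gamma k(y)$, where

$$k(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)=\tfrac12x^2+O(x^4).$$

Hence $\ell_t(\pi)\le J(\pi)$ requires $\frac12\eta\gamma Hxy\le k(x)+\gamma k(y)$. Taking $x=\sqrt\gamma\,y$ and letting $y\downarrow0$ gives

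$$\eta\le\frac{2(1-\gamma)}{\sqrt\gamma}.\qquad∎$$
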